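# A short proof of the null limit law for the joint test of independence and goodness-of-fit in functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** Lai, Zhang and Wang (2020) test a functional linear model, together with the independence of its error and predictor, through the generalized distance covariance between predictors and residuals. Their main theorem gives the null limit law of the statistic, and its proof rests on the asymptotic theory of fourth-order V-statistics. We give a proof whose only limit theorems are the law of large numbers and the central limit theorem for i.i.d. elements of a Hilbert space. The statistic is the squared norm of a sample covariance, and one first-order expansion inside the norm yields its limit. The argument needs fewer moments and recovers each term of the original formula. It also corrects a factor 1/2 in that formula and determines the role of a tacit separability assumption.

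**Keywords** Functional linear model · Generalized distance covariance · Goodness-of-fit · Hilbert space embedding · Independence test

## 1 Introduction

When a scalar response $Y$ is to be explained by a random curve $X$ in $\mathcal H=L^2([0,1])$, the usual starting point is the model $Y=m(X)+\varepsilon$ with $\mathrm E\varepsilon=0$. Much of the inference for this model relies on the hypothesis

$$H_0:\ X\perp\varepsilon\quad\text{and}\quad m=\langle\cdot,\beta\rangle\ \text{ for some }\beta\in\mathcal H .$$

For vector predictors, Sen and Sen (2014) tested both parts of $H_0$ at once by measuring the dependence between predictors and residuals. Lai et al. (2020) treated functional predictors, using the generalized distance covariance $T_n$. Their Theorem 1 gives the limit law of $nT_n$ under $H_0$.

The proof of Lai et al. (2020), which follows Sen and Sen (2014), is the only one we know. It expands $T_n$ to second order in $\hat\beta-\beta$. This produces three V-statistics of order four, with scalar, function and operator values. Each needs its own limit theorem, and the three limits must then be joined through an infinite eigenfunction expansion.

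A different approach is available in related problems. Distance covariance and its kernel analogue are squared Hilbert norms (Gretton et al. 2005; Székely et al. 2007; Lyons 2013; Sejdinovic et al. 2013). The idea of expanding in an estimated finite-dimensional parameter inside an $L^2$ norm appears in de Wet and Randles (1987); see also Cuparić et al. (2020) and, for time series residuals, Davis et al. (2018). Closest to our argument is the work of Diz-Castro et al. (2026, Theorems 2 and 3). They derive the limit law of the kernel statistic from a Hilbert space central limit theorem, and obtain a deterministic shift from an assumed expansion of the feature maps. Wornbard et al. (2026) study semiparametric inference for the kernel covariance operator between covariates and residuals.

In this paper we prove the theorem of Lai et al. (2020) along these lines. The point is that their smoothness condition already gives the embedding of the residuals a first-order expansion, with a uniform remainder of order $|t|^{3/2}$. This is small enough to be removed by the Cauchy–Schwarz inequality. The resulting proof has the following features: (i) it uses no theory of U- or V-statistics, no uniform convergence over the parameter and no truncation of series; (ii) three elementary moment conditions suffice for convergence; (iii) the limit appears as the squared norm of one Gaussian element, and the three terms of the original formula come from expanding the square.

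Section 2 gives the setting and the results. Section 3 compares the two proofs. The proofs are in the Appendix.

## 2 Test statistic and asymptotic properties

### 2.1 Generalized distance covariance

A semimetric $\rho$ is a symmetric function with values in $[0,\infty)$ that vanishes exactly on the diagonal. It has negative type if $\sum_{i,j}\alpha_i\alpha_j\rho(z_i,z_j)\le0$ for all finite families with $\sum_i\alpha_i=0$. The generalized distance covariance is defined for semimetrics of negative type (Lai et al. 2020, Sect. 2.1). We fix two Borel measurable ones, $k$ on $\mathcal H$ and $l$ on $\mathbb R$.

Let $Z_i=(X_i,\varepsilon_i)$ be i.i.d. copies of $Z=(X,\varepsilon)$. Under $H_0$, an estimator $\hat\beta$ gives the residuals $\hat\varepsilon_i=\varepsilon_i-\langle X_i,\hat\beta-\beta\rangle$. With $k_{ij}=k(X_i,X_j)$ and $l_{ij}=l(\hat\varepsilon_i,\hat\varepsilon_j)$, the statistic is

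$$T_n=\frac1{n^2}\sum_{i,j}k_{ij}l_{ij}+\frac1{n^4}\sum_{i,j,q,r}k_{ij}l_{qr}-\frac2{n^3}\sum_{i,j,q}k_{ij}l_{iq}.\tag{1}$$

Besides elementary Hilbert space theory, we use two classical results.

* **Embedding** (Schoenberg 1938; Sejdinovic et al. 2013). A semimetric of negative type is a squared Hilbert distance. Thus there are maps $\phi$ and $\chi$ into real Hilbert spaces such that
$$k(x,x')=\tfrac12\|\phi(x)-\phi(x')\|^2,\qquad l(u,v)=\tfrac12\|\chi(u)-\chi(v)\|^2.\tag{2}$$
* **Limit theorems** (Bosq 2000, Chap. 2). Let $V_i$ be i.i.d. in a separable Hilbert space. If $\mathrm E\|V_1\|<\infty$, then $n^{-1}\sum_{i\le n}V_i\to\mathrm EV_1$ almost surely. If $\mathrm E\|V_1\|^2<\infty$ and $\mathrm EV_1=0$, then $n^{-1/2}\sum_{i\le n}V_i$ converges in law to the centered Gaussian element with the covariance of $V_1$.

In (2) we may take $\phi(0)=0$ and restrict the target space to the closed span of the range of $\phi$. Then $\langle\phi(x),\phi(x')\rangle=k(x,0)+k(x',0)-k(x,x')$ is Borel, and hence so is every $\langle\phi(\cdot),w\rangle$. If $\mathrm Ek_{12}<\infty$, Fubini's theorem gives an $x_0$ with $\mathrm Ek(X,x_0)<\infty$, so $\mathrm E\|\phi(X)\|^2<\infty$.

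Call $k$ *separable* if the metric space $(\mathcal H,k^{1/2})$ is separable. Every continuous $k$ is separable. For such $k$ the target space is separable and $\phi$ is Borel. The same remarks apply to $l$, which is continuous under the conditions below. For separable semimetrics with finite means, we translate the embeddings so that

$$\mathrm E\phi(X)=0,\qquad\mathrm E\chi(\varepsilon)=0 .$$

Finally, $\otimes$ denotes the Hilbert tensor product, for which $\langle a\otimes b,a'\otimes b'\rangle=\langle a,a'\rangle\langle b,b'\rangle$. Tensors are identified with Hilbert–Schmidt operators when convenient.

### 2.2 Limit law under the null hypothesis

The conditions of Lai et al. (2020) are as follows. The subscripts $x,y$ on $l$ indicate partial derivatives.

**C1:** $\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_{i=1}^n\psi(Z_i)+o_p(1)$ in $\mathcal H$, where $\mathrm E\|\psi(Z)\|^2<\infty$ and $\mathrm E\psi(Z)=0$.

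**C2:**

(a) $l$ is twice differentiable, and $l_{xx},l_{xy},l_{yy}$ are Lipschitz with constant $L$ for the maximum norm on $\mathbb R^2$.

(b) $\mathrm E[k_{qr}(\|X_s\|+\|X_t\|)^3]<\infty$ for $1\le q,r,s,t\le4$.

(c) $\mathrm E[g^2(\varepsilon_q,\varepsilon_r)]<\infty$ for $1\le q,r\le2$ and $g=l,l_x,l_y,l_{xx},l_{xy},l_{yy}$.

(d) $\mathrm E[k_{12}^2]<\infty$.

(e) $\mathrm E[k_{qr}^2\|X_s\|\|X_t\|]<\infty$ for $1\le q,r,s,t\le4$.

The requirement $\mathrm E\psi(Z)=0$ is implicit in their theorem, where $\sqrt n(\hat\beta-\beta)$ converges in law. For convergence of $nT_n$ we replace C2(b)–(e) by a weaker condition.

**M:** $\mathrm Ek(X_1,X_2)$, $\mathrm El(\varepsilon_1,\varepsilon_2)$ and $\mathrm E\|X\|^2$ are finite.

Condition C2 implies M. The first two moments are finite by (d) and (c). If $\mathrm Ek_{12}>0$, then (b) with indices $(1,2,3,3)$ gives $\mathrm E\|X\|^3<\infty$. If $\mathrm Ek_{12}=0$, then $X$ is almost surely constant.

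**Theorem 1** *Assume $H_0$,* C1, C2(a) *and* M*, and let $k$ be separable. Then $\chi$ is differentiable. Put*

$$\xi(Z)=\phi(X)\otimes\chi(\varepsilon),\qquad Bb=\mathrm E[\langle X,b\rangle\phi(X)]\otimes\mathrm E\chi'(\varepsilon)\quad(b\in\mathcal H).$$

*The operator $B$ is bounded, and*

$$nT_n\xrightarrow{d}\|\mathcal W-B\mathcal G\|^2,$$

*where $(\mathcal W,\mathcal G)$ is centered Gaussian with the covariance of $(\xi(Z),\psi(Z))$.*

To state the limit in its original form, we recall the notation of Lai et al. (2020). With $l$ and its derivatives evaluated at $(\varepsilon_i,\varepsilon_j)$, set

$$l^{(0)}_{ij}=l,\qquad l^{(1)}_{ij}=-l_xX_i-l_yX_j,\qquad l^{(2)}_{ij}=l_{xx}X_i\otimes X_i+l_{yy}X_j\otimes X_j+2l_{xy}X_i\otimes X_j .$$

Let $\operatorname{Sym}$ denote the average over the permutations of the indices $1,2,3,4$, and define

$$h^{(p)}(Z_1,\dots,Z_4)=\operatorname{Sym}\big\{k_{12}\big(l^{(p)}_{12}+l^{(p)}_{34}-2l^{(p)}_{13}\big)\big\},\qquad p=0,1,2,$$

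$$h^{(0)}_2(z_1,z_2)=\mathrm Eh^{(0)}(z_1,z_2,Z_3,Z_4),\qquad h^{(1)}_1(z)=\mathrm Eh^{(1)}(z,Z_2,Z_3,Z_4),\qquad\Lambda=\tfrac12\mathrm Eh^{(2)}.$$

Let $A$ be the integral operator on $L^2(P_Z)$ with kernel $h_2^{(0)}$. Write $\gamma_j$ for its nonzero eigenvalues, counted with multiplicity, and $f_j$ for corresponding orthonormal eigenfunctions. The next result is Theorem 1 of Lai et al. (2020).

**Theorem 2** *Assume $H_0$,* C1 *and* C2*, and let $k$ be separable. Then*

$$nT_n\xrightarrow{d}6\sum_j\gamma_j\mathcal Z_j^2+\langle\mathcal G,\mathcal N\rangle+\langle\Lambda\mathcal G,\mathcal G\rangle,\tag{3}$$

*where $((\mathcal Z_j)_j,\mathcal N,\mathcal G)$ is jointly centered Gaussian with the covariances of $((f_j(Z))_j,\,4h^{(1)}_1(Z),\,\psi(Z))$. In particular, the $\mathcal Z_j$ are i.i.d. $N(0,1)$.*

**Remark 1** Lai et al. (2020) write (3) with $\Lambda=\mathrm Eh^{(2)}$. The factor $1/2$ is present in their expansion (13) and in the limit of Sen and Sen (2014), but is lost in the last line of their proof. By (8) below, omitting it would raise the mean of the limit by $\mathrm E\|B\mathcal G\|^2$.

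Separability is not listed by Lai et al. (2020), although all their examples satisfy it. Their proof instead takes for granted the trace identity $\mathrm Eh_2^{(0)}(Z,Z)=\sum_j\gamma_j$. The following complement shows that our method covers every case in which (3) is true.

**Theorem 3** *Assume $H_0$,* C1 *and* C2*, with $k$ not necessarily separable. Then $nT_n$ converges in law to the right side of* (3) *plus the constant*

$$c=6\Big\{\mathrm Eh_2^{(0)}(Z,Z)-\sum_j\gamma_j\Big\}\ge0 .$$

*Hence* (3) *holds if and only if the trace identity does.*

**Remark 2** The constant can be positive. Take $k(x,x')=1\{x\ne x'\}$, with $X$ atomless and $\varepsilon$ nondegenerate. Then the right side of (3) vanishes, while $c=\mathrm El(\varepsilon_1,\varepsilon_2)>0$. For separability and continuity assumptions in the theory of distance covariance, see Lyons (2018) and Edelmann (2026).

**Remark 3** The standing assumption of negative type cannot simply be dropped. Let $X=\Theta e$ with $\|e\|=1$ and $\Theta$ uniform on $(-\pi,\pi)$, and let $\varepsilon\sim N(0,1)$. Take $l(u,v)=(u-v)^2/2$ and $k(x,x')=1\{x\ne x'\}+1\{\cos\|x-x'\|<0\}$. Then C2 holds, and (9) below gives $6h_2^{(0)}(Z_1,Z_2)=\frac12\varepsilon_1\varepsilon_2\operatorname{sign}\cos(\Theta_1-\Theta_2)$ almost surely. The nonzero eigenvalues of this kernel are $\sin(j\pi/2)/(\pi j)$ for odd $j\in\mathbb Z$. They are not absolutely summable, so the series in (3) depends on the order of its terms.

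## 3 Discussion

The original proof treats the three terms of (3) separately. It needs the reduction of a degenerate V-statistic to its second projection, the linear approximation of a function-valued V-statistic, and laws of large numbers for an operator-valued V-statistic and for the remainder. It also needs the trace identity. Finally, its passage from coordinatewise convergence to convergence of $\sum_j\gamma_jz_j^2$ requires a tail estimate, since this function is in general not continuous in the product topology.

Expanding inside the norm removes all of these steps. The whole convergence argument is the proof of Theorem 1. The proof of Theorem 2 involves no asymptotics, and only translates the limit into the earlier notation. Condition C2(e) is never used.

Like the original theorem, our results require C2(a). This covers the Gaussian semimetric with a fixed bandwidth. It excludes $l(u,v)=|u-v|$, which is not differentiable on the diagonal, notwithstanding Remark 6 of Lai et al. (2020). No smoothness is required of $k$.

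## Appendix: technical proofs

Write $\phi_i=\phi(X_i)$, $\chi_i=\chi(\varepsilon_i)$, $\xi_i=\phi_i\otimes\chi_i$ and $G_n=\sqrt n(\hat\beta-\beta)$. A bar denotes a sample mean.

**Proof of Theorem 1** The proof has three steps.

*Step 1: Expansion of $\chi$*

For $s\neq0$ put $\delta_s(u)=\{\chi(u+s)-\chi(u)\}/s$. Polarization in (2) gives

$$\begin{aligned}\langle\delta_s(u),\delta_t(v)\rangle&=-\frac{l(u+s,v+t)-l(u+s,v)-l(u,v+t)+l(u,v)}{st}\\&=-\int_0^1\!\!\int_0^1l_{xy}(u+\sigma s,v+\tau t)\,d\sigma\,d\tau .\end{aligned}$$

This differs from $-l_{xy}(u,v)$ by at most $L\max(|s|,|t|)$. Expanding the square therefore gives

$$\|\delta_s(u)-\delta_t(u)\|^2\le4L\max(|s|,|t|).$$

By completeness, $\chi'(u)=\lim_{s\to0}\delta_s(u)$ exists. It is Borel, being a pointwise limit of continuous maps. Passing to the limit in the last two displays yields

$$\langle\chi'(u),\chi'(v)\rangle=-l_{xy}(u,v),\qquad\|\chi(u+t)-\chi(u)-t\chi'(u)\|^2\le4L|t|^3 .\tag{4}$$

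In particular $\mathrm E\|\chi'(\varepsilon)\|^2\le|l_{xy}(0,0)|+L\,\mathrm E|\varepsilon|<\infty$. Also $\mathrm E[\|X\|\|\phi(X)\|]<\infty$ by M, so $B$ is well defined and bounded.

*Step 2: Decomposition of the statistic*

Let $(\hat k_{ij})$ be the matrix obtained from $(k_{ij})$ by subtracting the row and column means and adding the grand mean. Then (1) reads $T_n=n^{-2}\sum_{i,j}\hat k_{ij}l_{ij}$, and (2) gives $\hat k_{ij}=-\langle\phi_i-\bar\phi,\phi_j-\bar\phi\rangle$. The rows and columns of this matrix sum to zero, so $l_{ij}$ may be replaced by $-\langle\chi(\hat\varepsilon_i),\chi(\hat\varepsilon_j)\rangle$. Hence

$$nT_n=\|S_n\|^2,\qquad S_n=\frac1{\sqrt n}\sum_i(\phi_i-\bar\phi)\otimes\chi(\hat\varepsilon_i).\tag{5}$$

By (4),

$$\chi(\hat\varepsilon_i)=\chi_i-n^{-1/2}\langle X_i,G_n\rangle\chi'(\varepsilon_i)+r_i,\qquad\|r_i\|^2\le4Ln^{-3/2}\|G_n\|^3\|X_i\|^3 .\tag{6}$$

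Substituting this in (5), we get

$$S_n=\frac1{\sqrt n}\sum_i\xi_i-B_nG_n-\sqrt n\,\bar\phi\otimes\bar\chi+R_n,\tag{7}$$

where

$$B_nb=\frac1n\sum_i\langle X_i,b\rangle(\phi_i-\bar\phi)\otimes\chi'(\varepsilon_i),\qquad R_n=\frac1{\sqrt n}\sum_i(\phi_i-\bar\phi)\otimes r_i .$$

*Step 3: Passage to the limit*

The central limit theorem and C1 give $\sqrt n\bar\phi=O_p(1)$ and $G_n=O_p(1)$. Since $\bar\chi\to0$, the third term of (7) is $o_p(1)$.

Apply the law of large numbers to the integrable elements $\phi_i\otimes\chi'(\varepsilon_i)\otimes X_i$, $\chi'(\varepsilon_i)\otimes X_i$ and $\phi_i$. Since $X\perp\varepsilon$, it gives $B_n\to B$ almost surely in Hilbert–Schmidt norm.

Next, $\max_{i\le n}\|X_i\|=o_p(\sqrt n)$, because $nP(\|X\|>\eta\sqrt n)\to0$ for every $\eta>0$ when $\mathrm E\|X\|^2<\infty$. So (6) and the Cauchy–Schwarz inequality give

$$\sum_i\|r_i\|^2\le4L\|G_n\|^3\,\frac{\max_i\|X_i\|}{\sqrt n}\cdot\frac1n\sum_i\|X_i\|^2=o_p(1),$$

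$$\|R_n\|^2\le\Big(\frac1n\sum_i\|\phi_i\|^2\Big)\sum_i\|r_i\|^2=o_p(1).$$

By C1, (7) now becomes

$$S_n=\frac1{\sqrt n}\sum_i\{\xi(Z_i)-B\psi(Z_i)\}+o_p(1).$$

Independence gives $\mathrm E\xi(Z)=0$ and $\mathrm E\|\xi(Z)\|^2=\mathrm E\|\phi(X)\|^2\,\mathrm E\|\chi(\varepsilon)\|^2<\infty$. Thus $S_n\xrightarrow{d}\mathcal W-B\mathcal G$ by the central limit theorem, and (5) completes the proof. □

**Proof of Theorem 2** By Theorem 1, the limit is $\|\mathcal W\|^2-2\langle\mathcal G,B^*\mathcal W\rangle+\|B\mathcal G\|^2$. We match these three terms with those of (3).

*Step 1: Computation of the kernels*

We claim that

$$6h_2^{(0)}(z,z')=\langle\xi(z),\xi(z')\rangle,\qquad4h_1^{(1)}=-2B^*\xi,\qquad\langle\Lambda b,b\rangle=\|Bb\|^2\quad(b\in\mathcal H).\tag{8}$$

The expectations below exist by C2(b)–(d) and the independence of $X$ and $\varepsilon$.

For a symmetric array $(a_{ij})$, put $\Delta a=a_{13}-a_{14}-a_{23}+a_{24}$. Of the sixteen products in $\Delta k\,\Delta a$, four have equal index pairs and four have disjoint pairs, all with a plus sign. The other eight share one index and have a minus sign. This gives the familiar four-point form of distance covariance (cf. Bergsma and Dassios 2014):

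$$\operatorname{Sym}\{k_{12}(a_{12}+a_{34}-2a_{13})\}=\tfrac14\operatorname{Sym}\{\Delta k\,\Delta a\}.\tag{9}$$

By (2), $\Delta k=-\langle\phi_1-\phi_2,\phi_3-\phi_4\rangle$, and likewise for $\Delta l^{(0)}$. Hence

$$h^{(0)}=\operatorname{Sym}\langle D_{12},D_{34}\rangle,\qquad D_{ij}=\tfrac12(\phi_i-\phi_j)\otimes(\chi_i-\chi_j).\tag{10}$$

For $i\neq j$ we have $\mathrm E(D_{ij}\mid Z_i)=\xi_i/2$ and $\mathrm ED_{ij}=0$. Fix $Z_1,Z_2$ in (10) and integrate out $Z_3,Z_4$. Of the three pairings, $12|34$ contributes zero and the other two contribute $\langle\xi_1,\xi_2\rangle/4$ each. Their average gives the first identity in (8).

Identity (10) holds pointwise, so we may replace each $\varepsilon_i$ by $\varepsilon_i-s\langle X_i,b\rangle$ and differentiate at $s=0$. This gives $\langle h^{(1)},b\rangle=2\operatorname{Sym}\langle\dot D_{12},D_{34}\rangle$, where

$$\dot D_{ij}=-\tfrac12(\phi_i-\phi_j)\otimes\{\langle X_i,b\rangle\chi'(\varepsilon_i)-\langle X_j,b\rangle\chi'(\varepsilon_j)\},\qquad\mathrm E\dot D_{ij}=-Bb .$$

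Fix $Z_1$ and integrate out the other variables. In half of the permutations the index 1 belongs to $\dot D$, and the inner product integrates to zero. In the other half it integrates to $-\langle Bb,\xi_1\rangle/2$. So $\langle h_1^{(1)}(Z_1),b\rangle=-\langle Bb,\xi_1\rangle/2$, which is the second identity.

For the third, take the symmetric array $a_{ij}=\langle l^{(2)}_{ij}b,b\rangle$. Relabelling the indices and then integrating out $Z_2,Z_4$ gives

$$2\langle\Lambda b,b\rangle=\mathrm E[a_{13}\,\Delta k]=-\mathrm E[a_{13}\langle\phi_1,\phi_3\rangle].$$

The $l_{xx}$ term of $a_{13}$ does not involve $X_3$, so it contributes zero because $\mathrm E\phi_3=0$. The $l_{yy}$ term vanishes in the same way. By (4), what remains is

$$-2\,\mathrm El_{xy}(\varepsilon_1,\varepsilon_3)\,\|\mathrm E[\langle X,b\rangle\phi(X)]\|^2=2\|\mathrm E\chi'(\varepsilon)\|^2\,\|\mathrm E[\langle X,b\rangle\phi(X)]\|^2=2\|Bb\|^2 .$$

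*Step 2: Coordinates of $\mathcal W$*

Define the Hilbert–Schmidt operator $Uw=\langle\xi(\cdot),w\rangle$, with values in $L^2(P_Z)$. By (8), $6A=UU^*$, so every $\gamma_j$ is positive. By the singular value decomposition, the vectors $e_j=(6\gamma_j)^{-1/2}U^*f_j$ form an orthonormal basis of $(\ker U)^\perp$, and $f_j=(6\gamma_j)^{-1/2}\langle\xi(\cdot),e_j\rangle$. Since $\mathrm E\langle\mathcal W,w\rangle^2=\|Uw\|^2$, the element $\mathcal W$ lies in $(\ker U)^\perp$ almost surely. Set

$$\mathcal Z_j=(6\gamma_j)^{-1/2}\langle\mathcal W,e_j\rangle,\qquad\mathcal N=-2B^*\mathcal W .$$

Parseval's identity gives $\|\mathcal W\|^2=6\sum_j\gamma_j\mathcal Z_j^2$. Together with (8), this shows that $\|\mathcal W-B\mathcal G\|^2$ equals the right side of (3).

The linear maps that send $(\mathcal W,\mathcal G)$ to $\mathcal Z_j,\mathcal N,\mathcal G$ also send $(\xi(Z),\psi(Z))$ to $f_j(Z),4h_1^{(1)}(Z),\psi(Z)$. The joint law is therefore the stated one. □

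**Proof of Theorem 3** Keep $\chi$ centered and normalize $\phi$ by $\phi(0)=0$. Let $\{w_\nu\}$ be an orthonormal basis of the target space of $\phi$. Bessel's inequality gives $\sum_\nu\mathrm E\langle\phi(X),w_\nu\rangle^2\le\mathrm E\|\phi(X)\|^2<\infty$, so only countably many terms are nonzero. Write $\phi=\phi^\circ+\zeta$, where $\phi^\circ$ is the projection on the closed span of the corresponding $w_\nu$.

For fixed $x$, the vector $\zeta(x)$ has a countable expansion in the remaining basis vectors. Hence $\langle\zeta(X),\zeta(x)\rangle=0$ almost surely. The function $\langle\zeta(x),\zeta(x')\rangle=\langle\phi(x),\phi(x')\rangle-\langle\phi^\circ(x),\phi^\circ(x')\rangle$ is Borel. By Fubini's theorem, the vectors $\zeta_i=\zeta(X_i)$ are almost surely pairwise orthogonal.

Let $k^\circ(x,x')=\frac12\|\phi^\circ(x)-\phi^\circ(x')\|^2\le k(x,x')$, and let $T_n^\circ$ be the statistic built from $k^\circ$. The two preceding proofs apply to $k^\circ$, even if it vanishes off the diagonal, since they use only its separable embedding and the moment bounds. Moreover $\Delta k=\Delta k^\circ$ almost surely. By (9), $k$ and $k^\circ$ give the same right side in (3), which is thus the limit of $nT_n^\circ$.

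Put $v_i=\chi(\hat\varepsilon_i)-n^{-1}\sum_j\chi(\hat\varepsilon_j)$. The algebraic identity (5) can be written as $nT_n=n^{-1}\|\sum_i\phi_i\otimes v_i\|^2$. Orthogonality then gives

$$nT_n=nT_n^\circ+\frac1n\sum_i\|\zeta_i\|^2\|v_i\|^2 .$$

Since $\|X\|\|\chi'(\varepsilon)\|$ is square integrable, $\max_i\|X_i\|\|\chi'(\varepsilon_i)\|=o_p(\sqrt n)$. Combined with (6), $\sum_i\|r_i\|^2=o_p(1)$ and $\bar\chi\to0$, this yields $\max_i\|v_i-\chi_i\|=o_p(1)$. By the law of large numbers, the last term of the display converges in probability to $\mathrm E\|\zeta_1\|^2\,\mathrm E\|\chi_1\|^2\ge0$.

It remains to identify this constant. We have

$$\mathrm E\|\chi_1\|^2=\mathrm El^{(0)}_{12},\qquad\mathrm E\|\zeta_1\|^2=\mathrm Ek_{12}-\mathrm Ek^\circ_{12},\qquad6\sum_j\gamma_j=\mathrm Ek^\circ_{12}\,\mathrm El^{(0)}_{12},$$

the last because both sides equal $\mathrm E\|\mathcal W\|^2$ for $k^\circ$. Putting $Z_2=Z_1$ in (9) gives

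$$6\,\mathrm Eh_2^{(0)}(Z,Z)=\mathrm E\big[(k_{13}+k_{14}-k_{34})(l^{(0)}_{13}+l^{(0)}_{14}-l^{(0)}_{34})\big]=\mathrm Ek_{12}\,\mathrm El^{(0)}_{12}.$$

So the constant equals $c$. □
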